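# Type-II Errors Determine the Asymptotic Minimax Error in Estimated Causal Effects: Poisson Recording of Arbitrary Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Cornia and Mooij [1] showed that one overlooked weak dependence can hide an arbitrarily large error in an estimated causal effect. We prove a converse for studies in which covariates are recorded at random. We assume that the covariates would jointly suffice for adjustment, that each is drawn an independent Poisson number of times, that these counts are seen, and that the outcome regression and the adjustment weight have bounded second moments. The number of covariates, their rates, their joint law and the forms of the mechanisms are otherwise arbitrary and unknown.

Consider the largest causal effect of an outcome mechanism whose dependence on the recorded variables can pass unnoticed. No estimator that works from approximate regression fits can guarantee a smaller error, even if it is told the full law of the treatment and all covariates. We construct an estimator that uses only the recorded variables and attains this bound asymptotically, after an arbitrarily small increase in the recording rates. This determines the asymptotic minimax error, for any sequence of such models, at all but countably many recording intensities. The constants are very large, so the result concerns what is possible in principle.

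## Introduction

A finite sample cannot distinguish independence from very weak dependence. Robins *et al.* [2] showed that this rules out uniformly consistent causal inference under faithfulness alone. Cornia and Mooij [1] computed the resulting error in a model with three observed variables, and found that it diverges as the noise variance of the treatment vanishes. They expected confounding to stay hidden in larger systems. They also asked whether an average-case analysis, or the measurement of environmental variables, could give guarantees.

We take the average over *which variables are measured*. Altonji *et al.* [3] proposed viewing the recorded covariates as a random sample of all covariates. This idea has led to interval estimators under a factor model [4] and to widely used sensitivity analyses [5]. Dependence among the covariates is a serious obstacle: Diegert *et al.* [6] show that the sensitivity parameter of [5] can then converge to any real number under random recording. Loh and Vansteelandt [7] extrapolate effect estimates to unrecorded covariates, by a method that they describe as heuristic.

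In this paper we determine how much can be learned from independent random recording, with no model for the covariates or the mechanisms. We call an outcome mechanism *hidden* if, with non-negligible probability, its dependence on the recorded variables is too weak to detect. Hidden mechanisms limit the accuracy of every estimator. Our main result says that, under Poisson recording and second-moment bounds, they are asymptotically the only limit. Confounding that can be detected can also be corrected, including the part carried by unrecorded variables. We are not aware of an earlier result of this kind. It is false for some dependent recording schemes (Remark 2.3).

When the observation operator is known, the minimax error for a linear functional is classically described by a modulus of continuity [8]. Our problem has two further difficulties. The operator is unknown, since it involves the law of unrecorded variables, and only one recording is available. We handle the first by residualizing the outcome along a reversible Markov chain of adjustment sets. We handle the second by trimming each regression and proving a zero–one law.

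Several ingredients are borrowed. The Hilbert space description of omitted variable bias is from [9]. Chebyshev extrapolation is used for unseen species in [10], and our polynomial is standard in regularization theory [11]. Repeated random projection is the idea behind the randomized Kaczmarz method [12]. The zero–one law combines a pigeonhole argument on energies, in the style of [13], with Markov's device of counting alternations along chains [14].

Section 1 gives the setting and the lower bound. Section 2 constructs the estimator, proves the matching upper bound and gives examples. Section 3 discusses limitations.

## 1 Problem setting

### 1.1 Causal effects as inner products

Let $X$ be a treatment and $Y$ an outcome. Let $W=(W_1,\dots,W_N)$ be covariates that jointly form a valid adjustment set. We do not assume faithfulness.

**Definition 1.1. (Causal effect)** We are given a real Hilbert space $\mathcal H$, closed subspaces $\mathcal H_S$ that increase with $S\subseteq\{1,\dots,N\}$, and vectors $r,\mu\in\mathcal H$. The orthogonal projection onto $\mathcal H_S$ is $\Pi_S$. The causal effect is
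$$\tau=\langle r,\mu\rangle. \tag{1}$$
We call $r$ the *weight* and $\mu$ the *outcome mechanism*.

There are two main instances.

- **Nonparametric.** The treatment is binary, $\mathcal H=L^2(X,W)$ and $\mathcal H_S=L^2(X,W_S)$. With $e=\mathbb P(X=1\mid W)\in(0,1)$, put
$$\mu=\mathbb E(Y\mid X,W),\qquad r=\frac Xe-\frac{1-X}{1-e}.$$
Then $\tau$ is the average treatment effect.
- **Linear.** The spaces are the linear spans of the same variables, centred, and $\mu$ is the linear regression of $Y$ on $(X,W)$. Let $E_X$ be the residual of $X$ on $W$, with variance $\delta^2$. For $r=E_X/\delta^2$, the effect $\tau$ is the coefficient of $X$, and $\|r\|=1/\delta$.

In both cases $\Pi_S\mu$ and $\Pi_Sr$ are the regression and the weight computed from $W_S$ alone. Covariates that are always recorded can be included in every $\mathcal H_S$. The error of ordinary adjustment is [9]
$$\tau-\langle\Pi_Sr,\Pi_S\mu\rangle=\langle r-\Pi_Sr,\ \mu-\Pi_S\mu\rangle. \tag{2}$$

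### 1.2 Random recording

**Definition 1.2. (Poisson recording)** Covariate $i$ has a rate $\lambda_i\ge0$. A recording at *intensity* $t>0$ is a multiset $S$ with independent $\mathrm{Poisson}(t\lambda_i)$ multiplicities. Its elements are called *draws*, and $\Pi_S$ refers to its support. A *design* consists of the spaces, the weight $r$ and the rates.

The analyst sees the names and multiplicities of the recorded covariates, but need not know $N$ or the rates. A covariate may be a whole block of variables, and blocks may overlap.

This includes independent recording with probabilities $q_i<1$ that are known for the recorded covariates. The analyst then simulates each multiplicity from the Poisson law with mean $-\log(1-q_i)$, conditioned to be positive.

As in [1], we keep sampling error apart from the population analysis.

**Definition 1.3. (Accurate input)** A *$\gamma$-accurate input* consists of $S$, the subspaces $\mathcal H_T$ for $T\subseteq S$, an inner product $\langle\cdot,\cdot\rangle'$ on $\mathcal H_S$, and fits $r',\mu'\in\mathcal H_S$, such that
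$$|\langle f,g\rangle'-\langle f,g\rangle|\le\gamma\|f\|\|g\|,\qquad \|r'-\Pi_Sr\|\le\gamma,\qquad \|\mu'-\Pi_S\mu\|\le\gamma .$$
An *estimator* is a possibly randomized function of the input.

For finitely many covariate values, or in the linear instance, a sufficiently large sample provides such an input with high probability.

### 1.3 Type II errors

**Definition 1.4. (Hidden mechanisms)** A vector $V$ with $\|V\|\le1$ is *$(t,\gamma,\beta)$-hidden* if a recording $S$ at intensity $t$ satisfies
$$\mathbb P(\|\Pi_SV\|\le\gamma)\ge\beta .$$
For $f\in\mathcal H$ put
$$\omega_{t,\gamma,\beta}(f)=\sup\{\langle f,V\rangle:\ V\text{ is }(t,\gamma,\beta)\text{-hidden}\}. \tag{3}$$

Suppose that the outcome mechanism is hidden. With probability at least $\beta$, a test with resolution $\gamma$ may then report that the mean of $Y$ depends on no recorded variable. Thus $\omega(r)$ is the largest effect that this type II error can conceal.

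We have $0\le\omega(f)\le\|f\|$. The quantity $\omega(f)$ is nondecreasing in $\gamma$ and nonincreasing in $\beta$ and $t$.

**Remark 1.1. (The example of Cornia and Mooij)** If the recorded set is fixed, then $\omega(f)\to\|f-\Pi_Sf\|$ as $\gamma\to0$. In [1] the treatment is $X_2$ and the outcome is $X_3$, with noise variances $\delta_2^2$ and $\delta_3^2$. The covariate $X_1$ is always recorded and $X_4$ never is. Let $\Sigma$ be the observed covariance matrix and $m=\Sigma_{11}\Sigma_{22}-\Sigma_{12}^2$. In the limit,
$$\omega(r)\,\omega(\mu)=\sqrt{\frac1{\delta_2^2}-\frac{\Sigma_{11}}m}\ \sqrt{\frac{\det\Sigma}m-\delta_3^2}.$$
This is exactly the size of the singular term in their equation (20).

**Proposition 1.1.** *Fix a design and $0<\varepsilon<\omega_{t,\gamma,\beta}(r)$. For every estimator, even one that depends on the design, there are a mechanism with $\|\mu\|\le1$ and $\gamma$-accurate inputs at intensity $t$ such that $\mathbb P(|\hat\tau-\tau|>\varepsilon)\ge\beta/2$.*

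*Proof.* Choose a hidden $V$ with $\langle r,V\rangle>\varepsilon$, and consider $\mu=\pm V$. Supply exact inputs, except that $\mu'=0$ whenever $\|\Pi_SV\|\le\gamma$. On this event the two inputs coincide. No output is within $\varepsilon$ of both effects $\pm\langle r,V\rangle$. $\square$

## 2 Estimation of the causal effect from the recorded covariates

Fix $\varepsilon,\gamma,\zeta,\alpha\in(0,1)$. They will be the excess error, the resolution, the slack in the intensity and the failure probability. Put
$$k=\Big\lceil\frac{32}{\zeta\gamma^2\varepsilon^2}\Big\rceil,\qquad C=6^k,\qquad \gamma_0=\frac{\varepsilon}{48C},\qquad h=\frac\zeta k, \tag{4}$$
$$J=\Big\lceil\Big(\frac{64C}{\alpha\varepsilon}\Big)^2\Big\rceil,\qquad \kappa=\frac1{\sqrt J},\qquad U=\Big\lceil\frac{J^{2k+3}}\zeta\Big\rceil,\qquad \beta=\frac12\Big(\frac\zeta2\Big)^{U^{J+2}}. \tag{5}$$
Note that $\gamma_0$ does not depend on $\alpha$, and that $J\ge2(k+1)^2$.

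Define the polynomial $\pi(y)=\sum_{j=0}^kc_jy^j$ by
$$\pi(\cos^2\phi)=\frac{\sin(2k+1)\phi}{(2k+1)\sin\phi}.$$
For $y\in[0,1]$ it satisfies
$$\pi(1)=1,\qquad|\pi(y)|\le1,\qquad(1-y)\pi(y)^2\le\frac1{(2k+1)^2},\qquad(k+1)\sum_j|c_j|\le C. \tag{6}$$
For the last bound, the three-term recurrence shows that the absolute coefficients of the $n$th Chebyshev polynomial of the second kind sum to at most $(1+\sqrt2)^n$.

For multisets, $|T|$ counts draws, $T+G$ adds multiplicities, and $T-G$ subtracts them, stopping at zero.

**Definition 2.1. (Trimmed residual)** For a multiset $T$, a vector $f$ and $1\le l\le J+1$, let $H_l=H_l(T,f)$ minimize $\|\Pi_{T-H}f\|$ over $H\subseteq T$ with $|H|\le U^l$. Ties are broken by a fixed rule based on the names. Put
$$\tilde Q_Tf=f-\frac1J\sum_{l=1}^J\Pi_{T-H_l}f .$$

The map $\tilde Q_T$ is not linear, but $\|\tilde Q_Tf\|\le\|f\|$.

**Definition 2.2. (The estimator)** Given an input:

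1. Draw $\theta$ uniformly from $[0,1]$. Keep each draw independently with probability $(1+\zeta)^{\theta-1}$.
2. Give each kept draw an independent interval of life. It is born at time $0$ with probability $1/(1+\zeta)$, and at each of the times $1,\dots,k$ with probability $h/(1+\zeta)$. It survives each later step with probability $1-h$. Let $T_j$ be the multiset alive at time $j$.
3. Using $\langle\cdot,\cdot\rangle'$, compute $R'_{-1}=\mu'$ and $R'_j=\tilde Q_{T_j}R'_{j-1}$ for $0\le j\le k$.
4. Output $\hat\tau=\langle r',\ \mu'-\sum_{j=0}^kc_jR'_j\rangle'$.

We first show that trimming is almost linear on any limited collection of arguments. For a sequence of multisets $G=(G_1,\dots,G_J)$ put
$$Q_T^G=I-\frac1J\sum_{l=1}^J\Pi_{T-G_l}.$$
This linear operator satisfies $0\preceq Q_T^G\preceq I$ and decreases as $T$ grows. We say that $G$ *covers* $(T,f)$ if $H_l(T,f)\subseteq G_l$ and $|G_l|\le U^{l+1}$ for all $l\le J$.

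**Lemma 2.1.**

*(a) If $G$ covers $(T,f)$, then $\|\tilde Q_Tf-Q_T^Gf\|\le\kappa\|f\|$.*

*(b) Any collection of at most $U$ pairs has a common cover.*

*(c) If $T^-\subseteq T$, $|T|-|T^-|\le U$ and $\|f\|,\|g\|\le1$, then $\|\tilde Q_Tf-\tilde Q_{T^-}g\|\le\|f-g\|+2\kappa$.*

*Proof.* (a) The numbers $v_l=\|\Pi_{T-H_l}f\|^2$ are nonincreasing and lie in $[0,\|f\|^2]$. Since $T-G_l\subseteq T-H_l$,
$$\|\Pi_{T-H_l}f-\Pi_{T-G_l}f\|^2=v_l-\|\Pi_{T-G_l}f\|^2\le v_l-v_{l+1}.$$
Average over $l$ and apply the Cauchy–Schwarz inequality.

(b) Add the multisets $H_l$ of all the pairs.

(c) Put $G_l^-=H_l(T,f)+H_l(T^-,g)$ and $G_l=G_l^-+(T-T^-)$. Both have size at most $3U^l\le U^{l+1}$. So $G$ covers $(T,f)$ and $G^-$ covers $(T^-,g)$. Moreover $Q_T^G=Q_{T^-}^{G^-}$. Apply (a) twice. $\square$

We need two standard facts about Poisson variables [15, Chapters 18–20].

**Lemma 2.2.** *Let $\xi$ be a multiset on a finite set, with independent $\mathrm{Poisson}(s\nu_x)$ multiplicities.*

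*(a) If adding a draw always increases $D(\xi)$ by $0$ or $1$, then $\operatorname{Var}D\le s\frac{d}{ds}\mathbb ED$.*

*(b) Consider the chain that keeps each draw with probability $1-h$ and adds independent $\mathrm{Poisson}(hs\nu_x)$ draws. It is reversible for the law of $\xi$. On square-integrable functions with values in a Hilbert space, its transition operator $P$ satisfies*
$$0\preceq P\preceq I,\qquad\langle\Phi,(I-P)\Phi\rangle\ge h\|\Phi-\mathbb E\Phi\|^2 .$$

*Proof.* (a) Write $\Delta_x=D(\xi+x)-D(\xi)$. The Poincaré inequality gives $\operatorname{Var}D\le\sum_xs\nu_x\mathbb E\Delta_x^2$. Differentiation gives $\frac d{ds}\mathbb ED=\sum_x\nu_x\mathbb E\Delta_x$. Finally, $\Delta_x^2=\Delta_x$.

(b) Products of Charlier polynomials form an orthogonal basis of eigenfunctions of $P$. Those of total degree $n$ have eigenvalue $(1-h)^n$. $\square$

In the next two propositions, $\|r\|,\|\mu\|\le1$, the recording has intensity $(1+\zeta)^3t$, and $\omega=\omega_{t,\gamma,\beta}$. Put
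$$s=(1+\zeta)^{1+\theta}t .$$
Let $\xi$ be the multiset of kept draws, marked with their intervals of life in $\{0,\dots,k\}$. Given $\theta$, it is Poisson with means proportional to $s$. The sequence $T_0,\dots,T_k$ is then the stationary chain of Lemma 2.2(b), with means $s\lambda_i$.

Consider the ideal iteration, which uses the true inner product:
$$R_{-1}=\mu,\qquad R_j=\tilde Q_{T_j}R_{j-1},\qquad g(\xi)=\sum_{j=0}^kc_j\langle r,R_j\rangle. \tag{7}$$
We will see that $g=\tau-\hat\tau$ for exact inputs. We bound its mean first.

**Proposition 2.1.** *For every $\theta$,*
$$|\mathbb E(g\mid\theta)|\le\omega(r)\,\omega(\mu)+\varepsilon/4+3C\kappa .$$

*Proof.* Fix $\theta$. Let $T$ be a recording at intensity $s$. Let $\mathcal L$ be the space of square-integrable $\mathcal H$-valued functions of $T$, and identify $\mathcal H$ with the constant functions.

*Step 1: the conditional means follow an almost linear recursion.* Put
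$$x_j(T)=\mathbb E(R_{j-1}\mid T_j=T),\qquad y_j(T)=\mathbb E(R_j\mid T_j=T).$$
Then $x_0=\mu$. For $j\ge1$, the Markov property and reversibility give $x_j=Py_{j-1}$.

Fix a value of $T$. For each $j$, take $2(k+1)J$ independent copies of $(R_{j-1},R_j)$ given $T_j=T$, with averages $(\bar x_j,\bar y_j)$. All these vectors have norm at most one, so
$$\mathbb E\sum_{j=0}^k\big(\|\bar x_j-x_j(T)\|^2+\|\bar y_j-y_j(T)\|^2\big)\le\kappa^2 .$$
Choose a realization for which the sum is at most $\kappa^2$. It involves $2(k+1)^2J\le U$ pairs $(T,R_{j-1})$, which have a common cover $G(T)$. Put $Q(T)=Q_T^{G(T)}$. Lemma 2.1(a) gives $\|\bar y_j-Q(T)\bar x_j\|\le\kappa$, and hence
$$\|y_j(T)-Q(T)x_j(T)\|\le3\kappa .$$

Let $Q$ act pointwise on $\mathcal L$, and put $B=Q^{1/2}PQ^{1/2}$. Then $0\preceq B\preceq I$. Since $(QP)^jQ=Q^{1/2}B^jQ^{1/2}$, induction gives
$$\|y_j-Q^{1/2}B^jQ^{1/2}\mu\|_{\mathcal L}\le3(j+1)\kappa .$$
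Define a self-adjoint contraction $M$ on $\mathcal H$ by
$$Mf=\mathbb E\big[Q^{1/2}\pi(B)Q^{1/2}f\big].$$
By (6),
$$|\mathbb E(g\mid\theta)-\langle r,M\mu\rangle|\le3C\kappa. \tag{8}$$

*Step 2: a few deletions make $Mf$ almost undetectable.* Let $\|f\|=1$. Put $\Phi=\pi(B)Q^{1/2}f$ and $\Psi=Q^{1/2}\Phi$, so that $Mf=\mathbb E\Psi$. By (6),
$$\langle\Phi,(I-Q)\Phi\rangle+\langle\Psi,(I-P)\Psi\rangle=\langle\Phi,(I-B)\Phi\rangle\le(2k+1)^{-2}.$$
The first term is at least $\|(I-Q)^{1/2}\Psi\|^2$. The second is at least $h\|\Psi-Mf\|^2$, by Lemma 2.2(b). Therefore
$$\|(I-Q)^{1/2}Mf\|_{\mathcal L}\le\frac{1+h^{-1/2}}{2k+1}\le\frac1{\sqrt{\zeta k}} .$$
Put $T^*=T-\sum_lG_l(T)$. This removes at most $U^{J+2}$ draws, and $\Pi_{T^*}\preceq I-Q(T)$. So for every $f\in\mathcal H$,
$$\mathbb E\|\Pi_{T^*}Mf\|^2\le\frac{\|f\|^2}{\zeta k}. \tag{9}$$

*Step 3: the large spectral values of $M$ belong to hidden vectors.* Let $\Gamma$ be the spectral projection of $M$ for the values of modulus at least $\varepsilon/4$. A unit vector $V$ in its range equals $Mf$ for some $\|f\|\le4/\varepsilon$. By (4) and (9), $\mathbb E\|\Pi_{T^*}V\|^2\le\gamma^2/2$. So $\|\Pi_{T^*}V\|\le\gamma$ with probability at least $1/2$.

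Now thin $T$ to intensity $t$. Each draw is removed with probability $1-t/s\ge\zeta/2$. Given $T$, the thinned recording is contained in $T^*$ with probability at least $(\zeta/2)^{U^{J+2}}$. Thus $V$ is $(t,\gamma,\beta)$-hidden.

It follows that $\|\Gamma f\|\le\omega(f)$ for every $f$. Hence
$$|\langle r,M\mu\rangle|\le\|\Gamma r\|\|\Gamma\mu\|+\varepsilon/4\le\omega(r)\,\omega(\mu)+\varepsilon/4 .$$
Combine this with (8). $\square$

The next proposition is the zero–one law. It lets one recording stand in for the mean over all recordings. It assumes nothing about the influence of individual covariates.

**Proposition 2.2.** $\ \mathbb E\,|g-\mathbb E(g\mid\theta)|\le16C\kappa$.

*Proof. Step 1: few deletions hardly change $g$.* Suppose that $\xi^-$ arises from $\xi$ by deleting at most $U$ draws. By Lemma 2.1(c), $R_j$ changes by at most $2(j+1)\kappa$. Hence
$$|g(\xi)-g(\xi^-)|\le2C\kappa. \tag{10}$$

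*Step 2: $g$ cannot keep jumping along a chain.* Put $K=J^{k+1}$. We claim that every chain $\xi_0\subseteq\dots\subseteq\xi_K$ has an index $u$ with
$$|g(\xi_u)-g(\xi_{u-1})|\le4C\kappa. \tag{11}$$
Write $T_j^u$ and $R_j^u$ for the iteration on $\xi_u$. There are $(K+1)(k+1)\le U$ pairs $(T_j^u,R_{j-1}^u)$, so they have a common cover $G$. Put $Q_j^u=Q^G_{T_j^u}$. For $a\le u$ we have $0\preceq Q_j^a-Q_j^u\preceq I$, and therefore
$$\|(Q_j^a-Q_j^u)z\|^2\le\langle z,(Q_j^a-Q_j^u)z\rangle. \tag{12}$$

Start with $z_{-1}=\mu$ and the interval $[0,K]$. At stage $j=0,\dots,k$, split the current interval into $J$ equal intervals with shared endpoints. The function $u\mapsto\langle z_{j-1},Q_j^uz_{j-1}\rangle$ is nonincreasing with values in $[0,1]$. On one of the intervals it falls by at most $1/J$. Keep that interval, call its left endpoint $a$, and put $z_j=Q_j^az_{j-1}$.

For $u$ in the kept interval, Lemma 2.1(a) and (12) give
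$$\|R_j^u-z_j\|\le\|R_{j-1}^u-z_{j-1}\|+2\kappa\le2(j+1)\kappa .$$
The last interval has length one. By (6), its endpoints satisfy (11).

*Step 3: counting alternations.* Fix $z\in\mathbb R$. Call a configuration *low* if $g\le z+2C\kappa$, and *high* if $g>z+6C\kappa$. Let $n(\xi)$ be the largest number of terms in an increasing chain of submultisets of $\xi$ that runs low, high, low, and so on. The empty chain is allowed.

The function $n$ is nondecreasing, and $n\le K$ by (11). If $\xi$ is low, then $n(\xi)$ is odd, since otherwise $\xi$ could be appended to a longest chain. Likewise, if $\xi$ is high, then $n(\xi)$ is even.

Let $n_d(\xi)$ be the smallest value of $n$ reachable by deleting at most $d$ draws. For $1\le p\le K$ put
$$D_p(\xi)=\#\{0\le d<U:\ n_d(\xi)\ge p\},\qquad O=\sum_{p=1}^K(-1)^{p-1}D_p .$$
Thus $O$ counts the $d<U$ for which $n_d$ is odd. By (10),
$$g\le z\ \Rightarrow\ O=U,\qquad\qquad g>z+8C\kappa\ \Rightarrow\ O=0. \tag{13}$$

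*Step 4: concentration.* For any draw $x$ we have
$$n_{d+1}(\xi+x)\le n_d(\xi)\le n_d(\xi+x).$$
So adding a draw increases $D_p$ by $0$ or $1$. Since $0\le D_p\le U$ and $d\log s/d\theta=\log(1+\zeta)\ge\zeta/2$, Lemma 2.2(a) gives
$$\int_0^1\operatorname{Var}(D_p\mid\theta)\,d\theta\le\frac{2U}\zeta,\qquad\text{hence}\qquad\int_0^1\operatorname{Var}(O\mid\theta)\,d\theta\le\frac{2K^2U}\zeta .$$
Let $g_1,g_2$ be copies of $g$ that are independent given $\theta$. By (13),
$$\mathbb P(g_1\le z,\ g_2>z+8C\kappa)\le\frac{2K^2}{\zeta U}\le2\kappa .$$
Since $|g|\le C$, integration over $z\in[-C,C]$ gives $\mathbb E(g_2-g_1-8C\kappa)_+\le4C\kappa$. By symmetry, $\mathbb E|g_1-g_2|\le16C\kappa$. Jensen's inequality finishes the proof. $\square$

We can now state the main result.

**Theorem 2.1.** *Let $\varepsilon,\gamma,\zeta,\alpha\in(0,1)$, and define $\gamma_0$ and $\beta$ by (4) and (5). Take any $t>0$, $\delta\in(0,1]$, any design with $\|r\|\le1/\delta$, and any outcome mechanism with $\|\mu\|\le1$. Suppose that the recording is Poisson with intensity $(1+\zeta)^3t$. With probability at least $1-\alpha$, the estimator of Definition 2.2 satisfies*
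$$|\hat\tau-\tau|\le\omega_{t,\gamma,\beta}(r)\ \omega_{t,\gamma,\beta}(\mu)+\frac\varepsilon\delta \tag{14}$$
*for all $\gamma_0$-accurate inputs. The only tuning parameters of the estimator are $\varepsilon,\gamma,\zeta,\alpha$.*

*Proof.* Multiplying $r$ and $r'$ by $\delta$, we may assume that $\delta=1$.

*Exact input.* Let $R_j^\circ$ be the iterates started from $\Pi_S\mu$ with the true inner product. Every projection in the iteration has range inside $\mathcal H_S$. By induction, $R_j^\circ=R_j-(\mu-\Pi_S\mu)$. Since $\sum_jc_j=1$,
$$F:=\Pi_S\mu-\sum_jc_jR_j^\circ=\mu-\sum_jc_jR_j .$$
This vector lies in $\mathcal H_S$, so the output is $\langle\Pi_Sr,F\rangle=\tau-g$.

By Proposition 2.2 and Markov's inequality, $|g-\mathbb E(g\mid\theta)|\le\varepsilon/4$ outside an event of probability $64C\kappa/\varepsilon\le\alpha$. Off that event, Proposition 2.1 gives
$$|g|\le\omega(r)\,\omega(\mu)+\varepsilon/2+3C\kappa. \tag{15}$$

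*Accurate input.* Let $\Pi'_T$ be the projection for $\langle\cdot,\cdot\rangle'$. For $f\in\mathcal H_S$ and $d=\Pi'_Tf-\Pi_Tf$, we have $\langle f-\Pi_Tf,d\rangle=0$. Hence
$$(1-\gamma_0)\|d\|^2\le\langle d,d\rangle'=\langle f-\Pi_Tf,d\rangle'\le\gamma_0\|f\|\|d\| .$$
So $\|\Pi_T'-\Pi_T\|\le2\gamma_0$ on $\mathcal H_S$.

The primed iteration does not increase the primed norm, so $\|R'_j\|\le2$. At step $j$, add the minimizers of the primed and the exact iteration to obtain a common cover. Apply Lemma 2.1(a) in each inner product. The two approximation errors are at most $2\kappa$ and $\kappa$ in the true norm, and therefore
$$\|R'_j-R_j^\circ\|\le\|R'_{j-1}-R_{j-1}^\circ\|+4\gamma_0+3\kappa .$$

Put $F'=\mu'-\sum_jc_jR'_j$. By (6), $\|F'\|\le2C$ and $\|F'-F\|\le C(6\gamma_0+3\kappa)$. Changing in turn the inner product, the weight and $F'$ gives
$$|\langle r',F'\rangle'-\langle\Pi_Sr,F\rangle|\le4C\gamma_0+2C\gamma_0+C(6\gamma_0+3\kappa)=\varepsilon/4+3C\kappa .$$
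Add this to (15), and use $6C\kappa\le\varepsilon/4$. $\square$

Proposition 1.1 and Theorem 2.1 involve different probabilities and resolutions. These differences disappear in the limit.

Let $\mathcal C_1,\mathcal C_2,\dots$ be any nonempty classes of designs with a common bound $\|r\|\le1/\delta$. Typically the number of covariates grows along the sequence. Call an error level $e>0$ *attainable at intensity $t$* if there are a fixed $\gamma>0$ and estimators $\hat\tau_n$ such that
$$\mathbb P(|\hat\tau_n-\tau|>e)\to0,$$
uniformly over designs in $\mathcal C_n$, mechanisms with $\|\mu\|\le1$, and $\gamma$-accurate inputs. The *asymptotic minimax error* is the infimum of the attainable levels. Define
$$\Omega(t)=\lim_{\gamma\downarrow0}\ \lim_{\beta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\mathcal C_n}\ \omega_{t,\gamma,\beta}(r). \tag{16}$$
This function is nonincreasing. Write $\Omega(t-)$ for its left limit.

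**Corollary 2.1.** *For any such sequence of classes, under Poisson recording:*

*(a) No level below $\Omega(t)$ is attainable at intensity $t$, even by estimators that are told the design.*

*(b) Every level above $\Omega(t-)$ is attainable at intensity $t$ by the estimators of Definition 2.2.*

*Hence, for all but countably many $t$, the asymptotic minimax error equals $\Omega(t)$, whether or not the design is known.*

*Proof.* (a) Let $e<\Omega(t)$ and $\gamma>0$. By (16) there is $\beta>0$ such that infinitely many classes contain a design with $\omega_{t,\gamma,\beta}(r)>e$. By Proposition 1.1, the failure probability in these classes is at least $\beta/2$.

(b) Let $e>\Omega(t-)$. Choose $\zeta,\varepsilon\in(0,1)$ such that $t_0=t/(1+\zeta)^3$ satisfies $\Omega(t_0)<e-\varepsilon/\delta$. Then choose $\gamma\in(0,1)$ such that, for every $\beta>0$,
$$\limsup_n\ \sup_{\mathcal C_n}\ \omega_{t_0,\gamma,\beta}(r)<e-\varepsilon/\delta .$$
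For each fixed $\alpha$, Theorem 2.1 and $\omega(\mu)\le1$ bound the failure probability by $\alpha$ for all large $n$. The required accuracy $\gamma_0$ does not depend on $\alpha$. So we may let $\alpha$ tend to zero sufficiently slowly.

Finally, a monotone function has at most countably many jumps. $\square$

**Remark 2.1. (Comparison with ordinary adjustment)** By (2), the worst-case error of ordinary adjustment on a given set $S$ is $\|r-\Pi_Sr\|$, the size of the *unexplained* part of the weight. In (14) it is replaced by the size of the *undetectable* part. The bound is also doubly robust: it is small if either $\omega(r)$ or $\omega(\mu)$ is small.

The following illustration shows that the two sizes can be very different.

**Proposition 2.3.** *In the nonparametric instance, let the covariates have any joint law and positive rates. Suppose that*
$$\operatorname{logit}e=f_0+\sum_if_i(W_i),\qquad|f_i|\le a_i\le\eta\lambda_i,\qquad\sum_i\frac{a_i^2}{\lambda_i}\le A^2,$$
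*where $f_0$ is constant and $0<\eta\le t/16$. Then for all $\gamma,\beta\in(0,1)$,*
$$\omega_{t,\gamma,\beta}(r)\le\|r\|\exp(A^2/t)\Big(2\gamma+\frac{4(2\eta/t)^{1/3}}{\sqrt\beta}\Big).$$
*In particular, if $A$ and $\|r\|$ stay bounded and $\eta\to0$, then $\Omega(t)=0$ for every $t>0$.*

*Proof.* Let $V$ be hidden. Let $D(T)$ be the smallest number of deletions that produce a multiset $T^-$ with $\|\Pi_{T^-}V\|\le\gamma$. Let $m(s)$ be its mean at intensity $s$.

For $s\le t$ we have $\mathbb P(D=0)\ge\beta$. So Lemma 2.2(a) gives
$$\beta\,m(s)^2\le\operatorname{Var}D\le s\,m'(s).$$
If $m(t/2)>0$, integrating $m'/m^2$ from $t/2$ to $t$ gives $1/m(t/2)\ge\beta\log2$. In either case $m(t/2)\le2/\beta$.

Now let $T$ have intensity $s=t/2$. Put $b=\eta/s\le1/8$, $\sigma=2X-1$ and
$$\Psi(T)=\sigma\Big(1+\exp(-\sigma f_0)\prod_{i\in T}\Big(1-\frac{\sigma f_i(W_i)}{s\lambda_i}\Big)\Big)\in\mathcal H_T,$$
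where the product runs over draws. We have $r=\sigma(1+\exp(-\sigma\operatorname{logit}e))$. The Poisson generating function therefore gives
$$\mathbb E\Psi(T)=r,\qquad\mathbb E\|\Psi(T)\|^2\le\|r\|^2\exp(A^2/s).$$

Each factor in the product lies in $[1-b,1+b]$. If $D\le b^{-2/3}$, it follows that
$$\|\Psi(T^-)-\Psi(T)\|\le2b^{1/3}\|\Psi(T)\|,$$
and hence $\langle\Psi(T),V\rangle\le(2\gamma+2b^{1/3})\|\Psi(T)\|$. The remaining event has probability at most $2b^{2/3}/\beta$. Take expectations and use the Cauchy–Schwarz inequality. $\square$

For example, take $N$ independent uniform signs, with $\lambda_i=1$ and $f_i=W_i/\sqrt N$. The unrecorded part of the index has limiting variance $\exp(-t)$, so $\|r-\Pi_Sr\|$ stays away from zero. Nevertheless $\Omega(t)=0$.

**Remark 2.2. (Thresholds)** The function $\Omega$ can jump at any prescribed $t_*>0$. Let $Z_i$ and $L_i$ be independent uniform signs, with $\operatorname{logit}e=\sum_iZ_i/\sqrt N$ and $\lambda_i=1$. Split the key $L=(L_1,\dots,L_N)$ into $N$ shares by Shamir's scheme [16]. Any $\lceil(1-\exp(-t_*))N\rceil$ shares determine the key, and fewer shares are independent of it. Let $W_i$ consist of $L_iZ_i$ and the $i$th share.

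For $t<t_*$, with probability tending to one, the recorded covariates are independent of $(X,Z)$. The normalization of $r-\mathbb E(r\mid X)$ is then hidden, so $\Omega(t)>0$. The recorded variables look like those of a randomized trial. This also shows that $\omega$ cannot in general be estimated.

For $t>t_*$, with probability tending to one, $\mathcal H_S$ contains $L^2(X,Z_S)$. The projection of a hidden vector onto $L^2(X,Z)$ is therefore hidden for the covariates $Z_i$, with $\beta$ reduced by $o(1)$. Proposition 2.3 gives $\Omega(t)=0$.

**Remark 2.3. (Independent recording is needed)** In the linear instance, take $n$ independent pairs of standard Gaussian covariates, with correlation $\rho$ within each pair. Let $X$ and $Y$ be standard, uncorrelated and jointly Gaussian with the covariates. Let each have covariance $1/(4\sqrt n)$ with every covariate. Record exactly one member of each pair, chosen by a fair coin.

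The law of the recorded variables does not depend on $\rho$. Yet $\tau=-1/11$ for $\rho=1/2$, and $\tau=-1/3$ for $\rho=-1/2$. So no estimator is consistent for both designs.

However, no effect is hidden in the limit. Let $V$ be hidden for this recording scheme, and put $Z=2n^{-1/2}\sum_{i\in S}\langle V,W_i\rangle$. Then $\operatorname{Var}Z\le3/n$, and $|Z|\le2\gamma$ with probability at least $\beta$. Hence
$$\Big|\Big\langle V,\ n^{-1/2}\sum_iW_i\Big\rangle\Big|=|\mathbb EZ|\le2\gamma+\sqrt{3/(\beta n)} .$$
Also $|\langle V,X\rangle|\le\gamma$. The weight $r$ is a bounded combination of $X$ and $n^{-1/2}\sum_iW_i$, so $\omega(r)=O(\gamma+(\beta n)^{-1/2})$. Thus Theorem 2.1 fails here, although every covariate is recorded with the known probability $1/2$.

## 3 Conclusions and future work

The singular error term of Cornia and Mooij is a special case of the product $\omega(r)\,\omega(\mu)$. Theorem 2.1 shows that this product also governs systems of any size and form, when a valid adjustment set is recorded by Poisson sampling. Their lower bound on the treatment noise reappears as the condition $\|r\|\le1/\delta$. By Corollary 2.1, at all but countably many intensities, the asymptotic minimax error is the largest effect that a type II error can conceal. Knowing the law of the unrecorded covariates would not reduce it.

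The theorem does not certify a given study, because $\omega$ cannot be read from the data. It reduces the question of estimability in a model to a question of detectability, as Proposition 2.3 illustrates. Since we require the failure probability to vanish, a strong confounder with a fixed chance of being missed counts as hidden.

Several questions remain open:

- **Practical estimators:** The trimming searches over subsets, and the constants in (4) and (5) are enormous. We do not know how far they can be improved without a model.
- **Bounded outcomes:** The upper bound applies to binary outcomes, but the lower bound uses all mechanisms with $\|\mu\|\le1$. The exact minimax error for binary outcomes may be smaller.
- **Dependent recording:** Remark 2.3 raises the question of which recording schemes make detection and estimation equivalent.
- **Unknown causal roles:** We assumed that all covariates together form a valid adjustment set. A recording that also contains unlabelled mediators and colliders would require causal discovery as well.
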